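# A Global Optimization Algorithm for Many Nonconvex Constraints using One Net for All Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted Lagrangian of a nonconvex quadratically constrained quadratic program can be minimized to within $\eta$ by solving one convex program for each point of a net. Suppose that the same net of $N$ points serves for every normalized multiplier vector. We show that, for each $\alpha>0$, a deterministic branch-and-bound algorithm then needs only $O(N^{1+\alpha})$ convex programs to reach any attainable objective target, with objective error and constraint violations $O(\eta)$. The constants are very large, but they depend only on $\alpha$, and not on the dimension or the number of constraints. This gives a polynomial time approximation scheme for minimizing a concave quadratic function under arbitrarily many reverse convex quadratic constraints inside a polytope with $M$ listed vertices. The running time is $M^{O(1/\varepsilon)}$ times a polynomial, where sampling gives only quasi-polynomial time. Linear constraints hold exactly, and the error in each quadratic function is at most $\varepsilon$ times its range on the polytope. Indefinite functions are allowed if errors are measured against their concave parts. In a ball of radius $\rho$, errors of $\varepsilon\rho^2$ times the trace of each concave part are reached in time $2^{O(1/\varepsilon)}$ times a polynomial. Under the Exponential Time Hypothesis, both exponents are optimal up to a constant factor.

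**Key words:** Lagrangian dual, Duality gap, Convex underestimate, Quadratically constrained quadratic program, Approximation scheme

## 1. Introduction

The subject of this paper is the problem

$$
\begin{aligned}(\text{QCQP})\quad z^*=\text{Min }\ & f^0(x)\\ \text{subject to }\ & f^i(x)\le b_i,\quad i=1,\dots,m,\\ & x\in C,\end{aligned}
$$

where $f^i(x)=c_i^Tx+x^TQ^ix$ with $Q^i$ symmetric. The nonempty polytope $C\subset\mathbb R^n$ collects the variable bounds and any linear constraints. We are interested in the case where many constraints are nonconvex. This occurs when a design must stay outside many ellipsoids, when a beam must reach many receivers, and when a bilevel program contributes one complementarity condition for each constraint of the follower.

Lagrangian duality replaces all of these functions by one. Falk [14], Ben-Tal et al. [8] and Dür and Horst [13] combined it with partitioning, under which the duality gap vanishes in the limit. Van Voorhis [25] separated two obstacles to this approach: the restricted Lagrangian is nonconvex, and a gap remains even when it is minimized exactly. He met the first with convex underestimates of the Lagrangian and the second with branching, and asked for which problems the combination is well suited. These works do not compare the costs of the two obstacles. If one Lagrangian can be minimized with $N$ convex programs, how many are needed to close the gap?

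Known complexity bounds suggest that the gap is much the more expensive obstacle. The schemes of Vavasis [26] and Del Pia [12] treat one function with a fixed number of negative eigenvalues. Their partitioning method, applied to $m$ constraints, is exponential in the dimension spanned by all the concave directions together. The exact method of Grigoriev and Pasechnik [16] is exponential in $m$.

The contrast is sharpest on the simplex. Bomze and de Klerk [9] approximate the minimum of one quadratic function on a grid of polynomial size. With $m$ constraints, the sampling method of Lipton et al. [22], Barman [7] and Deligkas et al. [11] needs a grid point that is accurate for all constraints at once. This puts a factor $\log m$ in the exponent, and the scheme is only quasi-polynomial. The same factor appears in algorithms for dense programs [5] and for the furthest hyperplane problem [20].

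We show that this factor can be removed. Suppose that one set of $N$ points provides centers for $\eta$-accurate convex underestimates of every Lagrangian. The center that serves a given $x$ may change with the multipliers. Then $O(N^{1+\alpha})$ convex programs suffice to reach any attainable objective target with errors $O(\eta)$ in the objective and the constraints (Theorem 3.1). In this setting, closing the duality gap takes little more, counted in convex programs, than one evaluation of the dual function by the same net.

The main application is a deterministic polynomial time approximation scheme inside any polytope with listed vertices (Theorem 4.1). The error in each function is proportional to the size of its concave part. To our knowledge, no polynomial scheme was known when $m$ is part of the input, even for reverse convex quadratic constraints on the simplex. A second application measures errors by the radius of an enclosing ball and the trace of each concave part. Its running time is a polynomial whose degree does not depend on the accuracy (Theorem 4.2).

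Several tools are borrowed. The two nets come from Maurey's sampling argument [24] and the sketch of Alon et al. [4]. The weights on the net follow the weighted majority algorithm [23]. Feldman and Xiao [15] established a related connection between short randomized descriptions and mistake bounds. Enumerating the answers to a short sequence of questions about the optimum is the method of Bădoiu et al. [6]. The metric median is due to Nemirovsky and Yudin (see [18]), and our reweighting of pairs resembles that of Chazelle and Welzl [10]. The contribution here is the reduction itself. The multipliers of one convex program select a single metric in which to branch, and the pair weights make one cut per node sufficient.

Section two defines the underestimates and the nets. Section three presents the algorithm and its analysis. Section four treats running time and derives the approximation schemes. Section five proves lower bounds, and section six lists open questions.

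## 2. Convex underestimates and nets

Fix a target $b_0$ for the objective. A point $x\in C$ *attains the target* if $f^i(x)\le b_i$ for $i=0,\dots,m$. Multipliers are normalized to lie in $\Delta=\{v\in\mathbb R^{m+1}:v\ge0,\ \sum_i v_i=1\}$. The restricted Lagrangian and the dual function are

$$
L(x,v)=\sum_{i=0}^m v_i\,[f^i(x)-b_i],\qquad \Theta(v)=\min_{x\in C}L(x,v).
$$

If $\Theta(v)>0$ for some $v$, the target is unattainable. The converse fails because of the duality gap.

For each $i$ we are given a matrix $P^i\succeq0$ such that $f^i(x)+x^TP^ix$ is convex. We call $-x^TP^ix$ the concave part of $f^i$. One may take $P^i=0$ for a convex function and $P^i=-Q^i$ for a concave one. The diagonal shifts of [2, 25] are also admissible. Define

$$
d_i(x,y)^2=(x-y)^TP^i(x-y),\qquad d_v(x,y)^2=\sum_{i=0}^m v_i\,d_i(x,y)^2 .
$$

Each $d_i$ and each $d_v$ satisfies the triangle inequality.

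Given any points $y^0,\dots,y^m\in\mathbb R^n$, the functions

$$
F^i(x)=f^i(x)-b_i+d_i(x,y^i)^2 \tag{1}
$$

are convex and satisfy $F^i\ge f^i-b_i$. For any $\beta\ge0$, the function

$$
\hat L(x)=\sum_i v_iF^i(x)-\beta \tag{2}
$$

is a convex underestimate of $L(\cdot,v)$ on the region where $\sum_i v_id_i(x,y^i)^2\le\beta$. With diagonal $P^i$, with every $y^i$ at the midpoint of a box, and with a suitable $\beta$, it has the form of the underestimate in [25].

**DEFINITION 2.1.** Let $G\subset\mathbb R^n$ be finite. A point $x$ is *$\eta$-covered* by $G$ if for every $v\in\Delta$ there is a $g\in G$ with $d_v(x,g)^2\le\eta$.

We call $G$ a net. Its points need not lie in $C$. If every point of $C$ is $\eta$-covered, then

$$
\Theta(v)\ \le\ \min_{g\in G}\ \min_{x\in C}\ \{L(x,v)+d_v(x,g)^2\}\ \le\ \Theta(v)+\eta ,
$$

so $|G|$ convex programs evaluate the dual function to within $\eta$.

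**LEMMA 2.1.** *A point $x$ is $\eta$-covered by $G$ if and only if there is a probability distribution $\mu$ on $G$ with*

$$
\sum_{g\in G}\mu(g)\,d_i(x,g)^2\le\eta,\qquad i=0,\dots,m. \tag{3}
$$

*Proof.* Apply the minimax theorem to the matrix with entries $d_i(x,g)^2$. □

**LEMMA 2.2.** *Suppose that $d_i(a^j,a^l)^2\le1$ for all $i$ and all $j,l\in\{1,\dots,M\}$. Let $G$ consist of the averages of $k$ of the points $a^j$, with repetition allowed. Then $|G|\le M^k$, and every point of $\operatorname{conv}\{a^1,\dots,a^M\}$ is $(1/k)$-covered by $G$.*

*Proof.* Write $x$ as the mean of a random vertex $a$, and let $g$ be the average of $k$ independent copies of $a$. Then $\mathbb E\,d_i(x,g)^2=\frac1k\mathbb E\,d_i(x,a)^2\le\frac1k$, which is (3). □

Being covered is much weaker than having one net point that is close in every $d_i$. As an illustration, let $n=2^s$ with $s$ even, and index the variables and the constraints by $\mathbb F_2^s$. Let $C$ be the standard simplex and let $P^i=\chi_i\chi_i^T$, where $(\chi_i)_j=(-1)^{i\cdot j}$. For each fixed $\eta$, Lemma 2.2 gives, after scaling, a net of polynomial size.

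Now let $x_U$ be the uniform distribution on a subspace $U\subseteq\mathbb F_2^s$. Then $\chi_i^Tx_U$ equals 1 for $i\in U^\perp$ and 0 otherwise. Two different subspaces therefore give points at distance 1 in some $d_i$. The graphs of linear maps on $\mathbb F_2^{s/2}$ provide $2^{s^2/4}$ subspaces. Hence a set that approximates every $x\in C$ to less than $1/2$ in all the $d_i$ simultaneously has at least $n^{(\log_2n)/4}$ points. A better grid alone cannot remove the factor $\log m$.

The second net, and later the branching rule, use a list $\Xi$ of $O(n^2)$ vectors in $\{-1,1\}^n$ such that any four coordinates of a uniformly chosen $\xi\in\Xi$ are independent and unbiased. Such a list, with length a power of two, can be constructed in polynomial time [3]. For every $u\in\mathbb R^n$,

$$
\mathbb E(\xi^Tu)^2=\|u\|^2,\qquad \mathbb E(\xi^Tu)^4\le3\|u\|^4. \tag{4}
$$

**LEMMA 2.3.** *Suppose that $\operatorname{tr}P^i\le1$ for all $i$. For each positive integer $k$ there is an explicit set $G$ of $O(32^k(n^2+k)^2)$ points by which every point of the Euclidean unit ball is $(8/k)$-covered.*

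*Proof.* Double the list $\Xi$ until it has at least $k$ entries, and index it by a finite field. Fix distinct field elements $e_1,\dots,e_k$. For field elements $\theta,\theta'$, let $\xi^j$ be the entry with index $\theta+\theta'e_j$. Let $G$ consist of all points

$$
g=\frac1k\sum_{j=1}^k z_j\xi^j,\qquad z\in\mathbb Z^k,\quad \sum_j|z_j|\le3k,
$$

over all choices of $\theta,\theta'$. There are at most $2^k\binom{4k}{k}\le32^k$ such vectors $z$.

Let $\|x\|\le1$. Choose $\theta,\theta'$ uniformly, so that the $\xi^j$ are pairwise independent. Obtain $z_j$ by rounding $x^T\xi^j$ to a neighboring integer, independently and without bias. The vectors $z_j\xi^j$ are pairwise independent with mean $x$. By (4) and the Cauchy–Schwarz inequality, for every $u$,

$$
\mathbb E\,[u^T(g-x)]^2\le\frac1k\,\mathbb E\Big[\big((x^T\xi)^2+\tfrac14\big)(u^T\xi)^2\Big]\le\frac4k\|u\|^2 .
$$

Summing over an eigenbasis of $P^i$ gives $\mathbb E\,d_i(x,g)^2\le4/k$.

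Also $\mathbb E|z_j|\le\mathbb Ez_j^2\le5/4$, so the event $\sum_j|z_j|\le3k$ has probability greater than $1/2$. The distribution of $g$ conditioned on this event satisfies (3) with $\eta=8/k$. □

## 3. A Branch-and-Bound Algorithm

Let $G$ be a net of $N$ points. If a covered point attains the target, it has a distribution $\mu$ as in (3). The algorithm does not know $\mu$. It searches with three devices.

1. Weights on $G$ record which net points are still plausible. Each function is convexified around its own weighted median.
2. If this fails to produce a solution, the multipliers $v$ define a metric $d_v$. Either a Lagrangian underestimate excludes a ball that holds most of the weight, or a hyperplane splits the weight and the algorithm branches.
3. Weights on pairs of net points prevent the hyperplanes from separating the same nearby pair too often.

Given $\alpha\in(0,1]$ and $\eta>0$, set

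$$
p=\lceil3/\alpha\rceil,\quad q=512p,\quad A=q^{2p},\quad r^2=8q^2\eta,\quad R=256\,qA\,r,\quad K=\frac{72R^2}{\eta}.
$$

Thus $K=9\cdot2^{22}q^{4p+4}$ depends only on $\alpha$.

A node consists of a depth $t$, positive weights $w$ on $G$, and positive weights $\omega$ on $G\times G$. Write $W=\sum_gw(g)$, $\pi=w/W$ and $\Omega=\sum_{g,g'}\omega(g,g')$. To *penalize* a set $S\subseteq G$ is to divide $w(g)$ by $q$ for each $g\in S$. Given $v$ and $S$, an ordered pair $(g,g')$ is *charged* if $d_v(g,g')\le r$ and exactly one of its points lies in $S$.

**LAGNET ALGORITHM**

**Initialization.** The list of nodes contains only the root, with $t=0$, $w\equiv1$ and $\omega\equiv1$.

**Iteration.**

1. If the list is empty, stop and report failure. Otherwise remove any node from the list. If $W\,N^{1/p}\,2^{t/q}<1$, fathom it and repeat this step.
2. For each $i$, choose $y^i\in G$ to minimize the least radius $s$ for which $\pi\{g:d_i(y^i,g)\le s\}>1/2$. Form the convex functions (1).
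3. Solve the *convex subproblem*: find $\hat x\in C$ and $v\in\Delta$ with
$$
\max_iF^i(\hat x)-\min_{x\in C}\sum_iv_iF^i(x)\le36R^2 .
$$
If $\max_iF^i(\hat x)\le72R^2$, stop and return $\hat x$.
4. If there is a $c\in G$ such that $S=\{g:d_v(c,g)\le R\}$ has $\pi(S)\ge3/4$, add one child of depth $t+1$, with $S$ penalized and $\omega$ unchanged. Go to 1.
5. Otherwise find $S\subset G$ such that
$$
\frac1{128}\le\pi(S)\le\frac{127}{128},\qquad \sum_{(g,g')\text{ charged}}\omega(g,g')\le\frac{\Omega}{qA}. \tag{5}
$$
Multiply $\omega$ by $A$ on the charged pairs. Add two children of depth $t+1$ with this new $\omega$, one with $S$ penalized and one with $G\setminus S$ penalized. Go to 1.

The pair $(\hat x,v)$ in step 3 exists by the minimax theorem. It is an approximate primal–dual solution of the convex program $\min_{x\in C}\max_iF^i(x)$. We first show that step 5 can be carried out.

**LEMMA 3.1.** *Let $H$ be an $n\times n$ matrix with $\frac12d_v(x,y)\le\|H(x-y)\|\le d_v(x,y)$ for all $x,y$. If step 5 is reached, then (5) holds for some set $S=\{g\in G:\xi^THg\le\tau\}$ with $\xi\in\Xi$ and $\tau\in\mathbb R$.*

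*Proof.* For $\xi\in\Xi$ put $\psi(g)=\xi^THg$ and

$$
U=\sum_{|\psi(g)-\psi(g')|\ge R/4}\pi(g)\pi(g'),\qquad V=\frac1\Omega\sum_{d_v(g,g')\le r}\omega(g,g')\,|\psi(g)-\psi(g')| .
$$

Since step 4 did not apply, the pairs with $d_v(g,g')>R$ have $(\pi\times\pi)$-mass greater than $1/4$. By (4) and the Paley–Zygmund inequality, $|\xi^Tu|\ge\|u\|/2$ with probability at least $(3/4)^2/3=3/16$. Therefore $\mathbb EU\ge3/64$. By (4) also $\mathbb EV\le r$.

Fix $\xi$ with $U-V/(64r)\ge1/32$. Since $U\le1$ and $V\ge0$, we have $U\ge1/32$ and $V\le64r$.

Let $\tau_-$ be the least $\tau$ with $\pi\{\psi\le\tau\}\ge1/128$, and let $\tau_+$ be the greatest $\tau$ with $\pi\{\psi\ge\tau\}\ge1/128$. The points with $\psi(g)\notin[\tau_-,\tau_+]$ have mass less than $1/64$, so the pairs containing such a point have mass less than $1/32$. Some pair counted in $U$ therefore has both values in $[\tau_-,\tau_+]$. Hence $\tau_+-\tau_-\ge R/4$.

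Every $\tau\in[\tau_-,\tau_+)$ gives a set that satisfies the first condition in (5). If $\tau$ is uniform in this interval, a pair is separated with probability at most $4|\psi(g)-\psi(g')|/R$. The expected weight of the charged pairs is thus at most

$$
\frac{4\Omega V}{R}\le\frac{256\,r\,\Omega}{R}=\frac{\Omega}{qA},
$$

and some $\tau$ satisfies both conditions. □

**PROPOSITION 3.1.** *The algorithm solves at most $2qN^{1+\alpha}$ convex subproblems, all at nodes of depth at most $2q\ln N$.*

*Proof.* Give each node the potential

$$
\Phi=\big(W\,N^{1/p}\,2^{t/q}\big)^{1+1/p}.
$$

A subproblem is solved only at nodes with $\Phi\ge1$. At the root, $\Phi=N^{(1+1/p)^2}\le N^{1+\alpha}$.

In both step 4 and step 5, the total weights of the children sum to at most $(1+1/q)W$, and each is at most $(1-\frac1{128}+\frac1q)W$. The potentials of the children therefore sum to at most $\Phi$ times

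$$
2^{(1+1/p)/q}\Big(1+\frac1q\Big)\Big(1-\frac1{128}+\frac1q\Big)^{1/p}\le\exp\Big(\frac3q-\frac1{128p}\Big)=e^{-1/q}.
$$

Here we used $p\ge3$ and $q=512p$. Consequently at most $e^{-t/q}N^{1+\alpha}$ nodes of depth $t$ have $\Phi\ge1$. This bounds the depth, and summing over $t$ bounds the number of subproblems. □

It remains to show that fathoming never discards all routes to a solution. Until the statement of Theorem 3.1, let $x^*$ be an $\eta$-covered point that attains the target, and let $\mu$ satisfy (3) for $x^*$. For every $v\in\Delta$,

$$
\sum_g\mu(g)\,d_v(x^*,g)^2\le\eta. \tag{6}
$$

We begin with step 4, where the Lagrangian underestimate is used.

**LEMMA 3.2.** *Every set $S$ penalized in step 4 satisfies $\mu(S)\le1/(2q^2)$.*

*Proof.* Let $c$ be the center of $S$, and put $s_i^2=\sum_{g\in S}\pi(g)\,d_i(c,g)^2$ with $s_i\ge0$. Then

$$
\sum_iv_is_i^2=\sum_{g\in S}\pi(g)\,d_v(c,g)^2\le R^2 .
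$$

The points of $S$ with $d_i(c,g)>2s_i$ have $\pi$-mass less than $1/4$. So the $d_i$-ball of radius $2s_i$ around $c$ has mass greater than $1/2$. By the choice of $y^i$, the same holds for the ball of radius $2s_i$ around $y^i$. The two balls meet, and hence $d_i(c,y^i)\le4s_i$. Minkowski's inequality now gives, for every $x$,

$$
\Big(\sum_iv_i\,d_i(x,y^i)^2\Big)^{1/2}\le d_v(x,c)+4R .
$$

Thus (2), with $\beta=36R^2$, underestimates $L(\cdot,v)$ on the region $\{x:d_v(x,c)\le2R\}$.

The algorithm did not stop in step 3, so this underestimate is positive on all of $C$. Since $L(x^*,v)\le0$, it follows that $d_v(x^*,c)>2R$. Every $g\in S$ therefore has $d_v(x^*,g)>R$. By (6), $\mu(S)\le\eta/R^2\le1/(2q^2)$. □

Next, define the *path of $x^*$*. It starts at the root. After step 4 it passes to the only child. After step 5 it passes to a child whose penalized set has $\mu$-mass at most $1/2$. A single hyperplane may split $\mu$ badly, but the pair weights limit how often this can happen.

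**LEMMA 3.3.** *No node on the path of $x^*$ is fathomed.*

*Proof.* Consider the node of depth $t$ on the path. Let $e_1,\dots,e_t$ be the $\mu$-masses of the sets penalized on the way to it. Let $\kappa$ be the largest number of times that any one pair was charged on the way.

By (5), each step multiplies $\Omega$ by at most $1+1/q\le2^{2/q}$. Hence $A^\kappa\le\Omega\le N^22^{2t/q}$. Taking roots of order $2p$ gives

$$
q^\kappa\le N^{1/p}\,2^{t/(pq)}\le N^{1/p}\,2^{t/(2q)}. \tag{7}
$$

Draw $g$ and $g'$ independently from $\mu$. Suppose that the $j$th penalty comes from step 5, with multipliers $v$. Since $e_j\le1/2$,

$$
e_j\le2e_j(1-e_j)=\Pr\{g,g'\text{ are separated}\}\le\Pr\{d_v(g,g')>r\}+\Pr\{(g,g')\text{ is charged}\}.
$$

By (6) and the triangle inequality, $\mathbb E\,d_v(g,g')^2\le4\eta$. The first term on the right is therefore at most $4\eta/r^2=1/(2q^2)$. Summed along the path, the second terms give the expected number of charges to $(g,g')$, which is at most $\kappa$. Together with Lemma 3.2, this yields

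$$
E:=\sum_{j=1}^te_j\le\frac{t}{2q^2}+\kappa .
$$

Now $E$ is the $\mu$-average of the number of penalties received by a net point. Some point has received at most $E$ penalties, so $W\ge q^{-E}$. Using (7) and $q^{1/q}\le2$,

$$
W^{-1}\le q^{E}\le2^{t/(2q)}\cdot N^{1/p}\,2^{t/(2q)}=N^{1/p}\,2^{t/q}.
$$

The node passes the test in step 1. □

**THEOREM 3.1.** *Let $G$ have $N$ points, let $\eta>0$ and let $\alpha\in(0,1]$. The LagNet algorithm solves at most $1024\lceil3/\alpha\rceil N^{1+\alpha}$ convex subproblems. Either it returns $\hat x\in C$ with*

$$
f^i(\hat x)\le b_i+K\eta,\qquad i=0,\dots,m,
$$

*where $K$ depends only on $\alpha$, or it reports failure. In the latter case, no point that is $\eta$-covered by $G$ attains the target.*

*Proof.* The count is Proposition 3.1. A returned point satisfies $f^i(\hat x)-b_i\le F^i(\hat x)\le72R^2=K\eta$.

If the algorithm reports failure, the tree is finite and all of its leaves are fathomed. A covered point that attains the target would have a path ending at such a leaf, contrary to Lemma 3.3. □

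The proof does not use that the $f^i$ are quadratic or that $C$ is a polytope. Theorem 3.1 holds for every nonempty compact convex set $C$ and all continuous $f^i$ for which $f^i(x)+x^TP^ix$ is convex on $C$.

## 4. Algorithmic considerations

We now return to QCQP with rational data, with $C$ given by linear inequalities. For fixed $\alpha$, each iteration takes time polynomial in $N$ and in the encoding length of the data, the $P^i$, the net and $\eta$.

*Steps 1, 2 and 4.* The test in step 1 is the rational inequality $W^qN^{512}2^t<1$. Steps 2 and 4 compare rational weights and rational squared distances. The depth is $O(\log N)$, so all weights have $O(\log N)$ bits.

*Step 3.* The convex function $\max_iF^i$ is minimized over $C$, and the concave function $v\mapsto\min_{x\in C}\sum_iv_iF^i(x)$ is maximized over $\Delta$. Evaluating the latter is a convex quadratic program, which is solvable in polynomial time [21]. The ellipsoid method [17] solves both problems to within $18R^2$ in polynomial time, and their optimal values agree. Since every $y^i$ lies in $G$, encoding lengths do not grow with the depth.

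*Step 5.* Symmetric elimination gives a rational decomposition $\sum_iv_iP^i=\sum_{j=1}^n\delta_jl_jl_j^T$ with $\delta_j\ge0$. Choose rational $h_j$ with $\delta_j/4\le h_j^2\le\delta_j$, and let $H$ have rows $h_jl_j^T$. By Lemma 3.1, it suffices to test (5) on at most $N|\Xi|$ sets.

To state the approximation schemes, we give each function its own rational scale $\sigma_i>0$. An *$\varepsilon$-solution* is a point $\hat x\in C$ with

$$
f^0(\hat x)\le z^*+\varepsilon\sigma_0,\qquad f^i(\hat x)\le b_i+\varepsilon\sigma_i,\quad i=1,\dots,m,
$$

where $z^*=+\infty$ for an infeasible problem. An algorithm *solves QCQP to accuracy $\varepsilon\in(0,1]$* if it returns an $\varepsilon$-solution or correctly reports infeasibility. Let $\mathcal L$ be the encoding length of the whole input.

**THEOREM 4.1.** *Suppose that $C\subseteq\operatorname{conv}\{a^1,\dots,a^M\}$, where the $M\ge2$ points $a^j$ are part of the input, and that*

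$$
\sigma_i\ge\max_{j,l}\,(a^j-a^l)^TP^i(a^j-a^l),\qquad i=0,\dots,m.
$$

*Then QCQP can be solved to accuracy $\varepsilon$ deterministically in time $M^{O(1/\varepsilon)}\mathcal L^{O(1)}$.*

**THEOREM 4.2.** *Suppose that all feasible points lie in a given Euclidean ball with rational center and rational radius $\rho$, and that*

$$
\sigma_i\ge\rho^2\operatorname{tr}P^i,\qquad i=0,\dots,m.
$$

*Then QCQP can be solved to accuracy $\varepsilon$ deterministically in time $2^{O(1/\varepsilon)}\mathcal L^{O(1)}$.*

In both theorems the implied constants are absolute.

*Proof of Theorems 4.1 and 4.2.* Divide $f^i$, $b_i$ and $P^i$ by $\sigma_i$. For Theorem 4.2, also map the ball to the unit ball. Take $\alpha=1$ and $\eta=\varepsilon/(2K)$. Apply Lemma 2.2 with $k=\lceil1/\eta\rceil$, or Lemma 2.3 with $k=\lceil8/\eta\rceil$. Every feasible point is then $\eta$-covered by a net of size $M^{O(1/\varepsilon)}$ or $2^{O(1/\varepsilon)}n^4$, respectively. By Theorem 3.1, failure at a target $b_0$ proves that $z^*>b_0$.

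Compute bounds $lb\le f^0\le ub$ on $C$ by interval arithmetic, and run LagNet with target $ub$. If it fails, QCQP is infeasible. Otherwise run it repeatedly with the midpoint of $[lb,ub]$ as target. Replace $lb$ by the midpoint after a failure, and replace $ub$ by it after a success.

At all times $lb\le z^*$, and the last point returned has $f^0(\hat x)\le ub+\varepsilon/2$ and constraint violations at most $\varepsilon/2$. After polynomially many runs, $ub-lb\le\varepsilon/2$, and that point is an $\varepsilon$-solution. □

The scales in Theorem 4.1 have a simple meaning. If $f^i$ is concave and $P^i=-Q^i$, then

$$
(a-a')^TP^i(a-a')=4\Big[f^i\Big(\frac{a+a'}2\Big)-\frac{f^i(a)+f^i(a')}2\Big].
$$

This is at most four times the range of $f^i$ on $\operatorname{conv}\{a^1,\dots,a^M\}$. Concave objectives and reverse convex constraints are therefore handled with errors relative to their ranges on that polytope, whatever their number and rank. If $f^i$ is convex, $\sigma_i$ may be arbitrarily small, and only its encoding length affects the running time.

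In Theorem 4.2, the diagonal convexification of [25] gives $\operatorname{tr}P^i\le\sum_{j,l}|Q^i_{jl}|$. For bounded coefficients, the scale is then controlled by the radius and by the number of nonlinear terms in a single function. This is the kind of sparsity emphasized in [25]. No assumption is made on how the terms of different constraints overlap.

Dense matrices can be treated as a by-product.

**COROLLARY 4.1.** *Suppose that $C$ lies in a given ball with rational center and rational radius $\rho$, and that $\sigma_i\ge\rho^2\|Q^i\|_F$ for all $i$. Then QCQP can be solved to accuracy $\varepsilon$ deterministically in time $2^{O(1/\varepsilon^2)}\mathcal L^{O(1)}$.*

*Proof.* Normalize so that the ball is the unit ball and $\sigma_i=1$. Put $\delta=\varepsilon/2$ and replace $f^i$ by $f^i+\delta(\|x\|^2-1)$, which lies between $f^i-\delta$ and $f^i$ on $C$. The matrix $P^i=(Q^i)^2/(4\delta)$ convexifies the new function, because

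$$
Q^i+\delta I+P^i=\frac{(Q^i+2\delta I)^2}{4\delta}\succeq0 .
$$

Its trace is at most $1/(4\delta)$. Apply Theorem 4.2 with scales $1/(4\delta)$ and accuracy $4\delta^2$. The modified problem is a relaxation of the original one, and the errors in the original functions are at most $2\delta$. □

On the unit box, with $|Q^i_{jl}|\le1$, this gives errors $\varepsilon n^2$ in all $m+1$ functions. The sampling method of [5] needs time $(mn)^{O(1/\varepsilon^2)}$ for errors of this size.

## 5. Complexity Results

The Exponential Time Hypothesis (ETH) [19] states that, for some $c_0>0$, satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{c_0\nu})$. Under ETH, the exponents in Theorems 4.1 and 4.2 have the right order.

**PROPOSITION 5.1.** *Assume ETH. The following statements hold even when $f^0=0$ and every quadratic constraint is reverse convex of rank one.*

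1. *The problem in Theorem 4.2 cannot be solved in time $2^{o(1/\varepsilon)}\mathcal L^{O(1)}$.*
2. *There is a $c>0$ such that, for every sufficiently small fixed $\varepsilon$, the problem in Theorem 4.1 cannot be solved in time $O(\mathcal L^{c/\varepsilon})$, even when the $a^j$ are the vertices of the standard simplex.*

*Proof.* Given a formula and $\gamma>0$, impose the following conditions on $y\in\mathbb R^\nu$. For each clause, the sum of its three coordinates, with negated variables taken negatively, is at least $-\gamma$. These linear conditions are placed in $C$. For each variable, add the constraint $\gamma^2-y_j^2\le0$.

A satisfying assignment in $\{-1,1\}^\nu$, multiplied by $\gamma$, is feasible. Conversely, suppose that the linear conditions hold and the quadratic ones are violated by at most $\gamma^2/2$. Then every $|y_j|>\gamma/3$, so the signs of $y$ satisfy every clause.

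For part 1, pad $\nu$ to a perfect square, take $\gamma=1$ and add the bounds $-1\le y_j\le1$. Then $\rho^2=\sigma_j=\nu$, and accuracy $\varepsilon=1/(2\nu)$ decides satisfiability.

For part 2, let $k$ be the largest odd integer not exceeding $1/(24\varepsilon)$. For small $\varepsilon$ we have $k\ge1/(48\varepsilon)$. Pad the formula so that $\nu=kh$. Introduce one simplex variable for each of the $M=2^{k+h}$ pairs $(s,\theta)\in\{-1,1\}^k\times\{-1,1\}^h$, and substitute

$$
y=\sum_{s,\theta}x_{s,\theta}\,(\theta_1s,\dots,\theta_hs).
$$

For uniformly distributed $s$, put $\gamma=\frac1k\mathbb E|s_1+\dots+s_k|$. Hölder's inequality and the moment bounds in (4) give $\gamma^2\ge1/(3k)$.

By symmetry, $\mathbb E[\operatorname{sgn}(s^Tu)\,s]=\gamma u$ for every $u\in\{-1,1\}^k$. Given an assignment $(u^1,\dots,u^h)$, choose $s$ uniformly and set $\theta_l=\operatorname{sgn}(s^Tu^l)$. This defines a point $x$ of the simplex with $y=\gamma(u^1,\dots,u^h)$. So every scaled assignment can be represented.

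The scales $\sigma_j=4$ are admissible, and $4\varepsilon\le1/(6k)\le\gamma^2/2$. Accuracy $\varepsilon$ therefore decides satisfiability.

For fixed $k$, the instance has length $2^{2\nu/k}\nu^{O(1)}$ and can be written down in that time. A running time of $O(\mathcal L^{c/\varepsilon})$ is at most $2^{96c\nu}\nu^{O(1)}$. With $c=c_0/200$ and $k>4/c_0$, this contradicts ETH. □

For indefinite functions, the scales in Theorem 4.1 cannot be replaced by ranges. The value of a free game is the maximum of a bilinear form with coefficients in $[0,1]$ over a polytope contained in the product of two simplices. Aaronson et al. [1] show that, under ETH, there is a fixed additive accuracy to which this value cannot be computed in polynomial time.

It also matters in Theorem 3.1 that one net serves for all multipliers.

**PROPOSITION 5.2.** *Suppose that $G$ is replaced by a procedure which, given $v$, lists at most $N$ points such that every $x\in C$ has $d_v(x,g)^2\le\eta$ for one of them. Suppose that, for some constant $K$, an algorithm with running time polynomial in $N$ and $\mathcal L$ always either attains the target to within $K\eta$ or correctly reports it unattainable. Then the $k$-clique problem is fixed-parameter tractable.*

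*Proof.* Fix $\eta$ with $K\eta\le1/10$. Given a graph on $\{1,\dots,h\}$, use $k$ chains of variables $1=x_{l,0}\ge x_{l,1}\ge\dots\ge x_{l,h}=0$, and put $J_{l,j}=x_{l,j-1}-x_{l,j}$. Include in $C$ the conditions $J_{l,j}+J_{l',j'}\le1$ whenever $l\ne l'$ and $j,j'$ are equal or nonadjacent. The nonconvex constraints are $x_{l,j}-x_{l,j}^2\le0$, and $f^0=b_0=0$.

A clique of size $k$ gives a feasible point. If the violations are at most $1/10$, every variable is within $1/8$ of 0 or 1. Each chain then has a jump $J_{l,j}\ge3/4$, and these jumps mark a clique.

It remains to construct the nets. Given $v$, let $V_l$ be the sum of the multipliers of chain $l$, and let $s=\lceil4/\eta\rceil$. The chain ranges over a simplex with $h$ vertices. The squared $d_v$-distance between two of these vertices is the difference of two partial sums of the multipliers, both in $[0,V_l]$. Hence at most $s$ representative vertices approximate all the vertices to within $\sqrt{V_l/s}$.

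By convexity and the sampling argument of Lemma 2.2, every point of this simplex is within $2\sqrt{V_l/s}$ of an average of $s$ representatives. The product of these sets over all chains has squared error at most $\sum_l4V_l/s\le\eta$. It has at most $N=s^{sk}$ points, a number independent of $h$. The assumed algorithm would therefore decide $k$-clique in time $2^{O(k)}h^{O(1)}$. □

## 6. Conclusions and future work

When one net serves for all Lagrangians, the number of nonconvex constraints does not enter the bound on the size of the branch-and-bound tree. Up to a constant loss in accuracy, the tree is only slightly larger than the net. On a polytope with listed vertices, with errors measured against the concave parts, this replaces quasi-polynomial enumeration by a polynomial scheme whose exponent has the optimal order under ETH.

These are complexity results. The constant $K$ is far too large for computation, and no numerical tests are reported. Three questions remain.

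1. Can Theorem 3.1 be proved with a small constant $K$, or with $N(\log N)^{O(1)}$ subproblems?
2. Can the concave parts be general smooth concave functions of bounded curvature? Lemma 3.1 relies on the Euclidean structure of $d_v$.
3. The matrix $\sum_iv_iP^i$ ignores cancellation among the $Q^i$, which the underestimates of [25] exploit. Can the tree be bounded using nets for the concave part of $\sum_iv_iQ^i$, at only those multipliers that the algorithm generates?

## References

1. Aaronson, S., Impagliazzo, R. and Moshkovitz, D. (2014), AM with Multiple Merlins, *Proceedings of the 29th IEEE Conference on Computational Complexity*, 44–55.
2. Adjiman, C.S., Dallwig, S., Floudas, C.A. and Neumaier, A. (1998), A Global Optimization Method, αBB, for General Twice-Differentiable Constrained NLPs. I. Theoretical Advances, *Computers and Chemical Engineering* 22, 1137–1158.
3. Alon, N., Babai, L. and Itai, A. (1986), A Fast and Simple Randomized Parallel Algorithm for the Maximal Independent Set Problem, *Journal of Algorithms* 7, 567–583.
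4. Alon, N., Matias, Y. and Szegedy, M. (1999), The Space Complexity of Approximating the Frequency Moments, *Journal of Computer and System Sciences* 58, 137–147.
5. Arora, S., Karger, D. and Karpinski, M. (1999), Polynomial Time Approximation Schemes for Dense Instances of NP-Hard Problems, *Journal of Computer and System Sciences* 58, 193–210.
6. Bădoiu, M., Har-Peled, S. and Indyk, P. (2002), Approximate Clustering via Core-Sets, *Proceedings of the 34th ACM Symposium on Theory of Computing*, 250–257.
7. Barman, S. (2018), Approximating Nash Equilibria and Dense Subgraphs via an Approximate Version of Carathéodory's Theorem, *SIAM Journal on Computing* 47, 960–981.
8. Ben-Tal, A., Eiger, G. and Gershovitz, V. (1994), Global Minimization by Reducing the Duality Gap, *Mathematical Programming* 63, 193–212.
9. Bomze, I.M. and de Klerk, E. (2002), Solving Standard Quadratic Optimization Problems via Linear, Semidefinite and Copositive Programming, *Journal of Global Optimization* 24, 163–185.
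10. Chazelle, B. and Welzl, E. (1989), Quasi-Optimal Range Searching in Spaces of Finite VC-Dimension, *Discrete and Computational Geometry* 4, 467–489.
11. Deligkas, A., Fearnley, J., Melissourgos, T. and Spirakis, P.G. (2022), Approximating the Existential Theory of the Reals, *Journal of Computer and System Sciences* 125, 106–128.
12. Del Pia, A. (2026), Rational Jacobi Rotations and the Complexity of Approximating Mixed Integer Quadratic Programming, arXiv:2607.29386.
13. Dür, M. and Horst, R. (1997), Lagrange Duality and Partitioning Techniques in Nonconvex Global Optimization, *Journal of Optimization Theory and Applications* 95, 347–369.
14. Falk, J.E. (1969), Lagrange Multipliers and Nonconvex Programs, *SIAM Journal on Control* 7, 534–545.
15. Feldman, V. and Xiao, D. (2015), Sample Complexity Bounds on Differentially Private Learning via Communication Complexity, *SIAM Journal on Computing* 44, 1740–1764.
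16. Grigoriev, D. and Pasechnik, D.V. (2005), Polynomial-Time Computing over Quadratic Maps I: Sampling in Real Algebraic Sets, *Computational Complexity* 14, 20–52.
17. Grötschel, M., Lovász, L. and Schrijver, A. (1988), *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin.
18. Hsu, D. and Sabato, S. (2016), Loss Minimization and Parameter Estimation with Heavy Tails, *Journal of Machine Learning Research* 17(18), 1–40.
19. Impagliazzo, R. and Paturi, R. (2001), On the Complexity of k-SAT, *Journal of Computer and System Sciences* 62, 367–375.
20. Karnin, Z., Liberty, E., Lovett, S., Schwartz, R. and Weinstein, O. (2011), On the Furthest Hyperplane Problem and Maximal Margin Clustering, arXiv:1107.1358.
21. Kozlov, M.K., Tarasov, S.P. and Khachiyan, L.G. (1980), The Polynomial Solvability of Convex Quadratic Programming, *USSR Computational Mathematics and Mathematical Physics* 20(5), 223–228.
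22. Lipton, R.J., Markakis, E. and Mehta, A. (2003), Playing Large Games Using Simple Strategies, *Proceedings of the 4th ACM Conference on Electronic Commerce*, 36–41.
23. Littlestone, N. and Warmuth, M.K. (1994), The Weighted Majority Algorithm, *Information and Computation* 108, 212–261.
24. Pisier, G. (1981), Remarques sur un Résultat Non Publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5, École Polytechnique, Palaiseau.
25. Van Voorhis, T. (2002), A Global Optimization Algorithm using Lagrangian Underestimates and the Interval Newton Method, *Journal of Global Optimization* 24, 349–370.
26. Vavasis, S.A. (1992), Approximation Algorithms for Indefinite Quadratic Programming, *Mathematical Programming* 57, 279–311.
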